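\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\e}{\bm{e}}
\newcommand{\tPsi}{\tilde{\bm{\Psi}}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{On the Null-space and Coherence of Gradient-enhanced Measurement Matrices via Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Derivative samples are often added to function samples when a sparse polynomial chaos expansion (PCE) is computed by $\ell_1$-minimization. For Hermite PCE, the main theorem of Peng, Hampton and Doostan states that this improves the coherence, the null-space and the column inner-products of the measurement matrix. The difficult part of that theorem is the dimension of the null-space. Its published proof assumes a full rank property which has exceptions, and whose correct form is the Alexander--Hirschowitz interpolation theorem. In this work, we prove the whole result, rank formula included, for every dimension, order and sample size. The proof uses linear algebra and elementary properties of polynomials, with no schemes and no machine computation. Three examples show that the corrections we make to the original statement are necessary.
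\end{abstract}

\begin{keyword}
Polynomial chaos \sep Gradient-enhanced $\ell_1$-minimization \sep Coherence \sep Hermite interpolation \sep Alexander--Hirschowitz theorem
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When a simulation with $d$ uncertain inputs is expensive, its output is commonly replaced by a polynomial chaos expansion (PCE), whose $P$ coefficients are fitted to $N$ random samples. An adjoint solver can supply the gradient at each sample for a modest extra cost, which turns $N$ linear equations into $(d+1)N$. One would like to know that the new equations are independent, and that they do not harm sparse recovery.

Peng, Hampton and Doostan answer both questions in Theorem~3.5 of~\cite{PHD}, the result announced in their abstract; for later recovery analyses see~\cite{AS,GNZ}. Their inequalities for the coherence and the inner-products come from the formula for the derivative of a Hermite polynomial. They also state that the gradient-enhanced matrix almost surely has nullity $\max\{0,P-(d+1)N\}$, on the grounds that it has full rank. No argument for full rank is given, and rank deficient examples were noticed in Section~7 of~\cite{RO}.

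The rank in question was determined by Alexander and Hirschowitz in a series of papers ending with~\cite{AH95}. Their proof was shortened by Chandler~\cite{Ch1,Ch2}, and then by Brambilla and Ottaviani~\cite{BO}, whose version is the simplest we know. It is presented in detail in~\cite{HM}. Postinghel~\cite{Po} gave another proof, by degenerating projective space. In~\cite{BO}, cubics take four nested inductions, started by computer calculations in dimensions $5$, $6$ and $7$. Higher orders take a reduction to curvilinear schemes and a study of their limits. Any complete proof of the theorem of~\cite{PHD} contains a proof of this interpolation theorem, so this is the part that has to be simplified.

\subsection{Contribution of this work}

We prove the theorem of~\cite{PHD}, with three necessary corrections, without quoting the interpolation theorem or any lemma of~\cite{PHD}. The simplifications relative to~\cite{BO}, and their sources, are these.

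First, cubics take a single induction. We place the points as Chandler did in~\cite{Ch2} (see the account in~\cite{Po}): most lie on a subspace of codimension two, and some others lie in pairs on hyperplanes containing it. In codimension two the normal derivative is a pair of polynomials, and interpolation of pairs has only one obstruction (Lemma~\ref{lem:pairs}), which a count of quadrics rules out. The exchange argument behind that lemma is the stationarity argument of Blomenhofer and Casarotti~\cite{BC}, who trace it to {\AA}dlandsvik and Nenashev. We know of no earlier use of it to settle the cubic case.

Second, the inductive step for higher orders is obtained from one substitution in a linear system (Lemma~\ref{lem:hyper}). The step itself is the differential Horace method of~\cite{AH92}, rescaling arguments of this kind occur in~\cite{AH00,Dr}, and the accompanying arithmetic is close to that of~\cite{BO,HM}. The substitution replaces the curvilinear reduction and all limits of schemes.

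Third, the two cases that the inductions miss are solved by hand. For one of them we remove simplices of exponents, an idea from~\cite{Dr,LMR}.

Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} gives the examples that force the corrections. All proofs are in Section~\ref{sec:proofs}.

\section{Method Synopsis}
\label{sec:setup}

\subsection{Hermite PCE with gradient information}

Let $d,p,N\ge1$. We write $a_+=\max\{a,0\}$, and $\e_k$ for the $k$th coordinate vector. The basis consists of the orthonormal Probabilists' Hermite polynomials $\psi_{\bm i}(\bm\xi)=\prod_{k=1}^d\psi_{i_k}(\xi_k)$ with $|\bm i|=\sum_k i_k\le p$. Their number is
\[
P=P(d,p):=\binom{d+p}{p}.
\]
They obey the classical identities (Section~5.5 of~\cite{Sz})
\begin{equation}
\label{eq:hermite}
\partial_k\psi_{\bm i}=\sqrt{i_k}\,\psi_{\bm i-\e_k},\qquad
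\xi_k\psi_{\bm i}=\sqrt{i_k+1}\,\psi_{\bm i+\e_k}+\sqrt{i_k}\,\psi_{\bm i-\e_k},
\end{equation}
where terms with a negative index are omitted.

Draw independent standard Gaussian samples $\bm\xi^{(1)},\dots,\bm\xi^{(N)}$. Column $\bm i$ of the standard matrix $\bm\Psi$ lists the values of $\psi_{\bm i}$ at the samples. Column $\bm i$ of the gradient-enhanced matrix $\tPsi$ lists the values and first partial derivatives of $\psi_{\bm i}/\sqrt{1+|\bm i|}$. As the two bases are scaled differently, we identify a null vector with the polynomial it represents. Thus $\mathcal N(\bm\Psi)$ consists of the polynomials of degree at most $p$ that vanish at the samples, and $\mathcal N(\tPsi)$ of those whose gradient vanishes there too. The coherence parameters of a nonempty set $\Q\subset\R^d$ are
\[
\mu_\Q:=\sup_{\bm i,\ \bm\xi\in\Q}\psi_{\bm i}(\bm\xi)^2,\qquad
\beta_\Q:=\sup_{\bm i,\ \bm\xi\in\Q}\frac{\psi_{\bm i}(\bm\xi)^2+\|\nabla\psi_{\bm i}(\bm\xi)\|_2^2}{1+|\bm i|}.
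\]

\subsection{The interpolation problem}

A \emph{form} is a real homogeneous polynomial. It is \emph{singular} at a point if its gradient is zero there. By Euler's identity, a form of positive degree vanishes wherever it is singular. Let $h(d,p,N)$ be the least dimension, over all choices of $N$ points in $\R^{d+1}$, of the space of forms of degree $p$ singular at those points. Counting equations gives
\[
h(d,p,N)\ge E(d,p,N)_+,\qquad E(d,p,N):=P(d,p)-(d+1)N.
\]
A statement holds for \emph{general} parameters if it holds off the zero set of some nonzero polynomial. Finitely many such statements hold simultaneously for general parameters. We use three elementary facts.

\smallskip\noindent{\bf F1.} A matrix depending polynomially on parameters has its least nullity at general parameters, as one sees from a nonzero minor of largest size. In particular, with one parameter $\epsilon$, the nullity at general $\epsilon$ is at most the nullity at $\epsilon=0$.

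\smallskip\noindent{\bf F2.} Let $U$ be a finite-dimensional space of scalar or vector polynomials, and let $U_0$ consist of its members that vanish identically on a linear space $H$. The members vanishing at $u$ general points of $H$ form a space of dimension at most $\max\{\dim U-u,\dim U_0\}$. Indeed, each new point can be chosen to lower the dimension until only $U_0$ is left.

\smallskip\noindent{\bf F3.} If $h=E$ for some $N$, the equations are independent, so $h=E$ for all smaller $N$. If $h\le1$ for some $N$, then $h=0$ for all larger $N$, by F2. Hence $h=E_+$ for all $N$ once this holds for the \emph{critical} values, the floor and ceiling of $P/(d+1)$.

\section{Theoretical Discussion}
\label{sec:theory}

We first state the interpolation theorem and the three lemmas on which it rests, and then the comparison of the two matrices. Call $(d,p,N)$ \emph{exceptional} if $p=2$ and $2\le N\le d$, or if it is one of
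\[
(2,4,5),\qquad(3,4,9),\qquad(4,4,14),\qquad(4,3,7).
\]

\subsection{Rank analysis}

\begin{thm}[Alexander--Hirschowitz]
\label{thm:rank}
The equality $h(d,p,N)=E(d,p,N)_+$ holds if and only if $(d,p,N)$ is not exceptional.
\end{thm}

For $p\ge4$ the induction lowers the dimension by one.

\begin{lem}
\label{lem:hyper}
Let $d\ge2$, $p\ge3$, $u\ge0$ and $0\le e\le\min\{d,v\}$. Then
\begin{align*}
h(d,p,u+v)\le{}&\big(h(d-1,p,u)-e\big)_+\\
&+\max\big\{h(d,p-1,v)+e-u,\ h(d,p-2,v-e)\big\}.
\end{align*}
\end{lem}

For $p=3$ this would lead to the exceptional quadrics, so we lower the dimension by two. That calls for a sharper version of F2 for pairs. A space of pairs of polynomials is \emph{thin} if $AB'=A'B$ for any two members $(A,B)$ and $(A',B')$, that is, if it lies in a line over the field of rational functions.

\begin{lem}
\label{lem:pairs}
Let $V$ be a finite-dimensional real space of pairs of polynomials, all of whose thin subspaces have dimension at most $u$. The members of $V$ vanishing at $u$ general points form a space of dimension at most $(\dim V-2u)_+$.
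\end{lem}

\begin{lem}
\label{lem:cubic}
Let $m\ge4$, $c\ge0$, $e\ge0$ and $r:=m-c\ge\max\{2e,e+3\}$. Put $s=1$ if $e=0$, and $s=2$ otherwise. If
\begin{equation}
\label{eq:room}
u\ge\max\left\{m-2,\ \binom{c+s+1}{2}-s\right\},
\end{equation}
then
\[
h(m-1,3,u+r)\le\big(h(m-3,3,u)-e\big)_++(mc+e-2u)_+.
\]
\end{lem}

\subsection{Comparison of the measurement matrices}

The following is Theorem~3.5 of~\cite{PHD} in corrected form, with the same labels.

\begin{thm}
\label{thm:main}
Let $\bm\Psi$ and $\tPsi$ be built from the same samples.

{\bf R1.} For every $\Q$ we have $1\le\beta_\Q\le\mu_\Q$. If $\Q=\{\|\bm\xi\|_2\le R\}$ with $R^2\ge4p$, then $\beta_\Q<\mu_\Q$. If $\Q$ is the set of samples, then almost surely $\beta_\Q<\mu_\Q$ unless $\mu_\Q=1$.

{\bf R2.} We have $\mathcal N(\tPsi)\subset\mathcal N(\bm\Psi)$, strictly whenever $N<P$. Almost surely $\dim\mathcal N(\bm\Psi)=(P-N)_+$. If $(d,p,N)$ is not exceptional, then almost surely
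\[
\dim\mathcal N(\tPsi)=\big(P-(d+1)N\big)_+.
\]
If it is exceptional, the dimension is larger for every choice of samples.

{\bf R3.} Let $M=\max_{\bm i\ne\bm j}|(\bm\Psi_{\bm i},\bm\Psi_{\bm j})|$. For all $\bm i\ne\bm j$,
\[
|(\tPsi_{\bm i},\tPsi_{\bm j})|\le\theta_{\bm i\bm j}M\le M,\qquad
\theta_{\bm i\bm j}:=\frac{1+\sum_k\sqrt{i_kj_k}}{\sqrt{(1+|\bm i|)(1+|\bm j|)}}<1.
\]
\end{thm}

\begin{remark}
The truncation set used in~\cite{PHD} is a ball with $R^2>4p+2$, so R1 is strict for it. The restricted isometry estimates of~\cite{PHD} are separate results, which we neither use nor reprove.
\end{remark}

\section{Examples}
\label{sec:examples}

Theorem~\ref{thm:main} qualifies the printed statement in three places. In each of them the printed statement is false.

\subsection{Case I: Equal coherence}

Strictness in R1 is asserted in~\cite{PHD} with no condition on $\Q$. If $p=1$ and $\Q\subset[-1,1]^d$, then $\beta_\Q=\mu_\Q=1$. The samples all fall in this cube with positive probability.

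\subsection{Case II: A larger null-space}

The formula in R2 is asserted in~\cite{PHD} with no exceptions. For $d=p=N=2$ it predicts a trivial null-space. However, the square of the equation of a line through the two samples always lies in $\mathcal N(\tPsi)$.

\subsection{Case III: The intermediate inner-product bound}

The middle term of R3 is printed in~\cite{PHD} as $\max_{\bm i\ne\bm j}\theta_{\bm i\bm j}|(\bm\Psi_{\bm i},\bm\Psi_{\bm j})|$. Take $d=N=1$, $p=2$ and $\xi^{(1)}=\sqrt2$. The basis has values $(1,\sqrt2,1/\sqrt2)$ and derivatives $(0,1,2)$. The printed term equals $\max\{1,1/\sqrt6,(1+\sqrt2)/\sqrt6\}=1$, while $(\tPsi_1,\tPsi_2)=3/\sqrt6>1$. The failure persists for nearby samples. The comparison between the two outer terms is unaffected.

\section{Proofs}
\label{sec:proofs}

\subsection{Lemma~\ref{lem:hyper}}

\begin{proof}
Use coordinates $(x,t)\in\R^d\times\R$. For $\epsilon\ne0$, every form of degree $p$ can be written uniquely as
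\[
F=\epsilon^3A(x)+tG(x,t).
\]
Require $F$ to be singular at $u$ points $(a_i,0)$, at $e$ points $(b_i,\epsilon^2)$, and at $v-e$ points $z_i$ with $t\ne0$, where the $a_i,b_i,z_i$ are general. At $(a_i,0)$ this says that $\nabla A=0$ and $G=0$. At $(b_i,\epsilon^2)$ it implies
\[
0=\epsilon^{-2}\nabla_xF=\epsilon\nabla A+\nabla_xG,\qquad
0=\epsilon^{-3}(F-t\partial_tF)=A-\epsilon\,\partial_tG.
\]
By F1, we get an upper bound for $h(d,p,u+v)$ by putting $\epsilon=0$ in these equations and in $\nabla F(z_i)=0$. The unknowns $A$ and $G$ then separate.

The form $A$ is singular at the $a_i$ and vanishes at the $b_i$. By F2 it ranges over at most $(h(d-1,p,u)-e)_+$ dimensions.

The form $G$ is singular at the $z_i$, satisfies $\nabla_xG(b_i,0)=0$, and vanishes at the $(a_i,0)$. The first two requirements are $e$ equations short of singularity at $v$ points. These $v$ points are general up to a change of coordinates, because any $e\le d$ points lie on a hyperplane. So the first two requirements leave at most $h(d,p-1,v)+e$ dimensions. A solution that vanishes on $t=0$ is $t$ times a form singular at the $z_i$, and these fill at most $h(d,p-2,v-e)$ dimensions. Now apply F2 to the points $(a_i,0)$.
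\end{proof}

\subsection{Lemma~\ref{lem:pairs}}

\begin{proof}
Let $V(X)$ be the subspace vanishing on a set $X$, and let $w_j$ be its least dimension over sets of $j$ points. Suppose that $w_u>(\dim V-2u)_+$. Then $w_{j+1}\ge w_j-1$ for some $j<u$. It follows that $V(X)$ is thin for $j$ general points, since a further point at which some $AB'-A'B$ is nonzero would lower the dimension by two. Hence $V(X)$ is thin for $u-1$ general points, while it is nonzero for any $u$ points.

Take $2u$ general points. If two $u$-subsets share $u-1$ points, their spaces are nonzero subspaces of one thin space, so they span the same line over the rational functions. Exchanging one point at a time, we find that the first $u$ points $X$ and the last $u$ points $X'$ give the same line. Fix a general $X$, and let $U$ be the intersection of its line with $V$. For general $X'$ we then have $V(X')=U(X')$. But $\dim U\le u$, so $U(X')=0$ by F2. This contradicts $w_u>0$.
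\end{proof}

\subsection{Lemma~\ref{lem:cubic}}

\begin{proof}
Choose real numbers $\lambda_1,\dots,\lambda_m$ with $\lambda_{2i-1}=\lambda_{2i}$ for $i\le e$, and with no other repetition. In $\R^m$ put
\[
y=\sum_ix_i,\qquad y'=\sum_i\lambda_ix_i,\qquad L=\{y=y'=0\}.
\]
Consider the cubic forms $F$ singular at $\e_1,\dots,\e_r$ and at $u$ general points of $L$.

A cubic singular at two independent points vanishes on their span, because a nonzero binary cubic cannot have two double roots. So $F$ vanishes at the points $q_i=\e_{2i-1}-\e_{2i}\in L$ for $i\le e$. These are independent, hence general up to an automorphism of $L$. By F2, the restriction $F|_L$ ranges over at most $(h(m-3,3,u)-e)_+$ dimensions.

It remains to bound the kernel of this restriction. Let $V$ be the space of cubics that vanish on $L$ and are singular at $\e_1,\dots,\e_r$. We show that singularity at $u$ general points of $L$ leaves at most $(mc+e-2u)_+$ dimensions of $V$.

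\emph{Step 1: $\dim V\le mc+e$.} Imposing $mc$ further equations makes $F\in V$ singular at every $\e_i$, so that only monomials $x_ix_jx_k$ with distinct indices occur. If $\lambda_i,\lambda_j,\lambda_k$ are distinct, then $L$ contains a point with support exactly $\{i,j,k\}$, and evaluation there shows that this monomial is absent. Hence $F=\sum_{i\le e}x_{2i-1}x_{2i}\ell_i$, where the linear form $\ell_i$ involves neither $x_{2i-1}$ nor $x_{2i}$. The differential of $F$ at $q_i$ is $-\ell_i$, so $\ell_i$ vanishes on $L$. It also vanishes at $\e_{2i}\notin L$, which determines it up to a scalar. This leaves at most $e$ dimensions.

\emph{Step 2: $V$ is a space of pairs.} Let $\ell,\eta$ be any basis of the span of $y,y'$, and write $F\in V$ as $\ell A+\eta B$. At a point of $L$ the differential of $F$ is $A\ell+B\eta$. So the pair of quadrics $\pi(F)=(A|_L,B|_L)$ is well defined, and it vanishes exactly at the points of $L$ where $F$ is singular. A change of basis multiplies $\pi$ by a constant invertible matrix.

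If $B|_L=0$, then on $H=\{\ell=0\}$ we have
\begin{equation}
\label{eq:square}
F|_H=\eta^2g,\qquad g\text{ linear}.
\end{equation}
If moreover $H$ contains some $\e_i$ with $i\le r$, then $\eta(\e_i)\ne0$, and singularity at $\e_i$ forces $g=0$. In that case $\ell$ divides $F$.

Consequently, if $\pi(F)=0$, then $y'-\lambda_iy$ divides $F$ for every $i\le r$. There are $r-e\ge3$ different forms of this kind, so $F$ is a constant times a product of three of them. Such a product is not singular at the corresponding points $\e_i$. Thus $F=0$, and $\pi$ is injective.

\emph{Step 3: thin subspaces have dimension at most $u$.} Let $U\subset V$ be a nonzero subspace with $\pi(U)$ thin. The members of $\pi(U)$ are polynomial multiples of one pair of coprime forms on $L$. If that pair is not constant, the multipliers are forms of one degree, $0$ or $1$, and so $\dim U\le m-2$.

If the pair is constant, choose $\ell,\eta$ so that $B|_L=0$ for all $F\in U$. Let $H$ contain $j$ of the points $\e_1,\dots,\e_r$; then $j\le s$. If $F\in U$ has $g=0$ in~\eqref{eq:square}, then $F/\ell$ is a quadric that vanishes at these $j$ points and is singular at the other $r-j$. Such quadrics involve $c+j$ variables and lack $j$ squares, so they fill
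\[
\binom{c+j+1}{2}-j
\]
dimensions. For $j\ge1$ this bounds $\dim U$, because $g=0$ by Step~2. For $j=0$, note that $F$ vanishes at $\e_i/\ell(\e_i)-\e_k/\ell(\e_k)\in H$ for all $i,k\le r$. When $\lambda_i\ne\lambda_k$ this point is off $L$, so $g$ vanishes there. These points span $r-1$ dimensions, which leaves at most $c$ dimensions for $g$. Thus $\dim U\le\binom{c+1}2+c=\binom{c+2}2-1$, the same bound as for $j=1$. The bound for $j=2$ is larger, so~\eqref{eq:room} gives $\dim U\le u$ in every case.

Lemma~\ref{lem:pairs}, applied to $\pi(V)$, finishes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:rank}}

\subsubsection{Initial and exceptional cases}

For $d=1$, singularity at $N$ general points means divisibility by $N$ distinct squares, so $h=(p+1-2N)_+$. The case $p=1$ is clear. A form is singular at $\e_i$ exactly when all monomials $x_i^{p-1}x_j$ are absent. For $N\le d+1$, general points are coordinate points in a suitable basis, and so
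\[
h(d,2,N)=\binom{d+2-N}{2}=E(d,2,N)+\binom N2,\qquad h(d,3,N)=E(d,3,N).
\]
This settles $p=2$, including its exceptions.

The other four exceptional triples have $E\le0$, and the classical constructions (see~\cite{BO}) give $h\ge1$. In the quartic cases $N=P(d,2)-1$, so we take the square of a quadric through the points. For $(4,3,7)$, seven general points can be brought, up to scale, to $\e_1,\dots,\e_5$, $(1,\dots,1)$ and $(1/a_1,\dots,1/a_5)$ with distinct $a_i$. Up to scale, the curve $x_i(t)=\prod_{k\ne i}(t-a_k)$ passes through them at $t=a_1,\dots,a_5,\infty,0$. In suitable linear coordinates it reads $z_k=t^k$ for $0\le k\le4$. The matrix $(z_{i+j})_{0\le i,j\le2}$ has rank one along the curve, so its determinant is a nonzero cubic singular at all seven points.

\subsubsection{Order three}

Put $m=d+1$. We have $h(2,3,3)=1$, which settles $m=3$ by F3. The cubics singular at all coordinate points are the sums $\sum c_\alpha x^\alpha$ of squarefree monomials, and their gradient at $(1,\dots,1)$ is $\sum c_\alpha\alpha$. For $m\ge4$ these exponents span $\R^m$. Hence $h(3,3,5)=0$ and $h(4,3,6)=5$. Lemma~\ref{lem:cubic} with $(m,c,e,u)=(5,1,0,3)$ gives $h(4,3,7)\le1$. By F3 this settles $m=4$ and $m=5$. The case $m=7$ is proved directly in Section~\ref{sec:two}.

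For $m=6$ and $m\ge8$, we pass from $m-2$ to $m$ by Lemma~\ref{lem:cubic} with the following parameters, in which $j\ge2$.
\[
\begin{array}{c|c|c|c|c}
m&u&e&c&mc+e-2u\\\hline
3j&j(3j-1)/2&0&j,\ j-1&j,\ -2j\\
3j+1&j(3j+1)/2&0&j&0\\
3j+2&3j(j+1)/2&j&j&0
\end{array}
\]
In each row $r\ge\max\{2e,e+3\}$ and $u\ge m-2$. The rest of~\eqref{eq:room} follows from $u\ge j(j+3)/2$ in the first two rows, and from $u\ge(j^2+5j+2)/2$ in the third; both hold for $j\ge2$. Also $P(m-3,3)=(m-2)u+e$, so $h(m-3,3,u)=e$ by induction, since $m-2\ne5$. As $P(m-1,3)=P(m-3,3)+m^2$, the last column equals $E(m-1,3,u+r)$. The values $N=u+r$ are therefore the critical ones, and the lemma gives $h\le E_+$ for them.

\subsubsection{Order four with $d\le5$}

Lemma~\ref{lem:hyper} with $e=0$ and $v=d+1$ gives
\[
h(d,4,u+d+1)\le h(d-1,4,u)+\left(\binom{d+1}{3}-u\right)_+.
\]
Starting from $h(1,4,N)=3,1,0$ for $N=1,2,3$, we obtain in turn
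\begin{align*}
h(2,4,N)&\le3,1,0\quad\text{for }N=4,5,6,\\
h(3,4,N)&\le3,1,0\quad\text{for }N=8,9,10,\\
h(4,4,N)&\le5,2,0\quad\text{for }N=13,14,15.
\end{align*}
In each line the middle triple is exceptional, and the outer bounds equal $E_+$. By F3 this settles $d\le4$. The case $d=5$ is proved directly in Section~\ref{sec:two}.

\subsubsection{The general case}

Let $p\ge5$ and $d\ge2$, or let $p=4$ and $d\ge6$. We use induction on $d+p$. Take $N$ critical, so that $E:=E(d,p,N)$ satisfies $|E|\le d$. Define integers $u,e,v,\sigma$ by
\begin{gather*}
P(d-1,p)=du+e,\qquad0\le e<d,\\
v=N-u,\qquad\sigma=P(d-1,p-1)-u-de.
\end{gather*}
Since $P(d-1,p)\ge\binom{d+3}4\ge d^2$, we have $u>e$. Pascal's rule gives
\begin{equation}
\label{eq:three}
\begin{gathered}
E(d-1,p,u)=e,\qquad E(d,p-1,v)=E+u-e,\\
E(d,p-2,v-e)=E-\sigma.
\end{gathered}
\end{equation}
Suppose for now that none of these three triples is exceptional. If $v\ge e$, then Lemma~\ref{lem:hyper} and the induction hypothesis give
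\[
h(d,p,N)\le\max\{E_+,\ h(d,p-2,v-e)\}.
\]
So we need $v\ge e$ and $h(d,p-2,v-e)\le E_+$. From $u\le P(d-1,p)/d$ and $e\le d-1$ we get
\begin{equation}
\label{eq:sigma}
\sigma\ge(d-1)\left[\frac{p-1}{pd}\,P(d-1,p-1)-d\right].
\end{equation}

If $p\ge5$, the bracket is at least
\[
\frac{(d+1)(d+2)(d+3)}{30}-d=\frac{(d-2)(d^2+8d-3)}{30}\ge0.
\]
Thus $E-\sigma\le E\le d<P(d,p-2)$. By~\eqref{eq:three} this gives $v>e$, and then $h(d,p-2,v-e)=(E-\sigma)_+\le E_+$.

If $p=4$, it suffices to show that $v-e>d$, for then $h(d,2,v-e)=0$. By~\eqref{eq:three} and~\eqref{eq:sigma},
\[
(d+1)(v-e)=P(d,2)+\sigma-E\ge\frac{(d+1)(d+2)(d+3)}{8}-d^2.
\]
The right side exceeds $d(d+1)$ when $d^3-10d^2+3d+6>0$, hence for $d\ge10$. For $d=6,7,8,9$ we have $N\ge30,41,55,71$ and $u+e=21,30,43,55$, so again $v-e>d$.

Finally, an exceptional triple with order at least $3$ could occur in~\eqref{eq:three} only if $d\le4$ and $p\in\{5,6\}$. For $p=5$ and $d=2,3,4$ we have $e=0$, and $v$ is respectively $4$, $7$, and $11$ or $12$. None of these gives an exception. For $p=6$, the number $v-e$ is respectively $5$ or $6$, $11$, and $21$. The only exception met is $(2,4,5)$, as the third triple for $(d,p,N)=(2,6,9)$. There the required bound $h(2,4,5)\le1=E$ was proved above.

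\subsubsection{The two remaining cases}
\label{sec:two}

\emph{Cubics: $h(6,3,12)=0$.} Seven coordinate points leave the $35$ squarefree monomials, and five more points must remove these. Suppose that a set $S$ of exponents remains, and that it spans $\R^7$. Rank the variables and give them weights $w_i=64,32,\dots,1$ in that order. List $S$ by decreasing $w\cdot\alpha$, which is lexicographic order, and form a basis $B$ by keeping each exponent that is independent of its predecessors.

Singularity at the point $x_i=\epsilon^{-w_i}$ means that $\sum_{\alpha\in S}c_\alpha\epsilon^{-w\cdot\alpha}\alpha=0$. Writing $\alpha=\sum_{\beta\in B}a_{\alpha\beta}\beta$, this becomes
\[
c_\beta+\sum_{\alpha\in S\setminus B}a_{\alpha\beta}\,\epsilon^{w\cdot(\beta-\alpha)}c_\alpha=0\qquad(\beta\in B).
\]
Here $a_{\alpha\beta}\ne0$ only if $\beta$ precedes $\alpha$, so at $\epsilon=0$ the equations say $c_\beta=0$. By F1, we may therefore spend one point to replace $S$ by $S\setminus B$. We do this four times, writing $ijk$ for $\e_i+\e_j+\e_k$.
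\[
\begin{array}{c|l}
\text{ranking}&\text{basis removed}\\\hline
1,2,3,4,5,6,7&123,\ 124,\ 125,\ 126,\ 127,\ 134,\ 234\\
3,4,5,6,7,1,2&345,\ 346,\ 347,\ 356,\ 135,\ 235,\ 456\\
5,6,7,1,2,3,4&567,\ 156,\ 256,\ 157,\ 357,\ 457,\ 167\\
4,1,7,6,2,3,5&147,\ 146,\ 145,\ 467,\ 247,\ 137,\ 267
\end{array}
\]
In each of the first three rows, the first six entries span all exponents that contain the top variable. The only other exponents passed over are $357=356+347-346$ in the second row, $257=157+256-156$ in the third, and
\[
246=247+146-147,\quad245=247+145-147,\quad136=137+146-147
\]
in the fourth. There remain $136,236,237,245,246,257,367$. In a linear relation among these, coordinates $1,3,4,5,6,7$ force the coefficients to be $\tau(0,2,2,1,-1,-1,-1)$, and coordinate $2$ gives $3\tau=0$. So they are independent, and the fifth point $(1,\dots,1)$ removes them.

\medskip
\emph{Quartics: $h(5,4,21)=0$.} Index the six variables by $\mathbb Z/5\cup\{\infty\}$. For $\epsilon\ne0$, a quartic singular at the coordinate points can be written as
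\[
F=\epsilon^2\sum a_{ij}x_i^2x_j^2+\epsilon\sum b^i_{jk}x_i^2x_jx_k+\sum c_{ijkl}x_ix_jx_kx_l.
\]
Each monomial occurs once, subscripts are unordered, and a coefficient with a repeated index is zero. For each of the $15$ pairs $\{i,j\}$, impose singularity at $\e_i+\e_j+\epsilon\gamma_{ij}\e_{\phi(ij)}$, where for $n\in\mathbb Z/5$
\[
\begin{array}{c|ccc}
\{i,j\}&\{\infty,n\}&\{n,n+1\}&\{n,n+2\}\\\hline
\phi(ij)&n+1&n+2&\infty\\
\gamma_{ij}&2&1&1
\end{array}
\]
Substitute $x_k=\epsilon y_k$ for $k\ne i,j$. Then $\epsilon^{-2}F$ is polynomial in $\epsilon$, and at $\epsilon=0$ it equals $x_ix_j$ times
\[
a_{ij}x_ix_j+\sum_k\big(b^i_{jk}x_i+b^j_{ik}x_j\big)y_k+\sum_{\{k,l\}}c_{ijkl}y_ky_l.
\]
Put $l=\phi(ij)$. At $\epsilon=0$ our conditions say that this quadric is singular at $x_i=x_j=1$, $y=\gamma_{ij}\e_l$, that is,
\begin{gather}
a_{ij}+\gamma_{ij}b^i_{jl}=a_{ij}+\gamma_{ij}b^j_{il}=0,\label{eq:q1}\\
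b^i_{jk}+b^j_{ik}+\gamma_{ij}c_{ijkl}=0\qquad(k\ne i,j).\label{eq:q2}
\end{gather}
By F1 it suffices to show that this system has only the zero solution. By~\eqref{eq:q1}, $b^i_{jl}=b^j_{il}$. Comparing~\eqref{eq:q2} for the pair $\{i,l\}$ and $k=j$ with~\eqref{eq:q2} for the pair $\{j,l\}$ and $k=i$, we obtain
\[
\gamma_{il}\,c_{ijl\phi(il)}=\gamma_{jl}\,c_{ijl\phi(jl)}.
\]
For $\{i,j\}=\{\infty,0\}$, $\{0,1\}$ and $\{0,2\}$ this reads
\[
2c_{\infty012}=c_{\infty012},\qquad c_{\infty012}=c_{0123},\qquad c_{\infty012}=c_{\infty023}.
\]
So these three coefficients vanish. So do their translates by $\mathbb Z/5$, which are all $15$ coefficients $c$. Now~\eqref{eq:q2} says that any two of $b^i_{jk},b^j_{ik},b^k_{ij}$ sum to zero, so $b=0$. Then $a=0$ by~\eqref{eq:q1}. This completes the proof of Theorem~\ref{thm:rank}.\qed

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
As in~\cite{PHD}, the weak inequalities in R1 and R3 come from the derivative formula in~\eqref{eq:hermite}.

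{\bf R1.} The quantity maximized in $\beta_\Q$ is the weighted average
\[
\frac{\psi_{\bm i}^2+\sum_ki_k\psi_{\bm i-\e_k}^2}{1+\sum_ki_k},
\]
which equals $1$ for $\bm i=\bm0$. Hence $1\le\beta_\Q\le\mu_\Q$. Suppose that $\Q$ is compact and $\beta_\Q=\mu_\Q>1$. Then there are $\bm\xi\in\Q$, $\bm i$ and $k$, with $n:=i_k\ge1$, such that
\begin{equation}
\label{eq:tie}
\psi_{\bm i}(\bm\xi)^2=\psi_{\bm j}(\bm\xi)^2=\mu_\Q,\qquad\bm j:=\bm i-\e_k.
\end{equation}
Almost surely no sample is a zero of any of the nonzero polynomials $\psi_{\bm i}^2-\psi_{\bm j}^2$. This proves the claim for the set of samples.

Now let $\Q$ be the ball. Then $\mu_\Q\ge R^2>1$, so equality would give~\eqref{eq:tie}. Both $\log|\psi_{\bm i}|$ and $\log|\psi_{\bm j}|$ are then maximal on $\Q$ at $\bm\xi$, and their gradients there are multiples of $\bm\xi$. By~\eqref{eq:hermite} and~\eqref{eq:tie}, the $k$th components of these gradients have modulus $\sqrt n$ and at most $\sqrt{n-1}$, respectively. Their other components agree. Thus $\bm\xi$ lies on the boundary and is a multiple of $\e_k$. The recurrence for $\xi_k\psi_{\bm j}$ now gives $R=|\xi_k|\le\sqrt n+\sqrt{n-1}<2\sqrt p$, a contradiction.

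{\bf R2.} The inclusion is immediate. If $N<P$, take a nonzero member of $\mathcal N(\bm\Psi)$ of least degree. It has a nonzero partial derivative, which by minimality does not vanish at all the samples. So the inclusion is strict.

Gaussian samples are almost surely general, so F2 and a count of equations give $\dim\mathcal N(\bm\Psi)=(P-N)_+$. By Euler's identity, a polynomial $f$ vanishes with its gradient at $\bm\xi$ exactly when the form $x_0^pf(x/x_0)$ is singular at $(1,\bm\xi)$. Rescaling a point does not affect singularity, so general points of $\R^{d+1}$ may be taken with $x_0=1$. Hence $\dim\mathcal N(\tPsi)\ge h(d,p,N)$, with equality almost surely by F1. Theorem~\ref{thm:rank} gives the remaining claims.

{\bf R3.} By~\eqref{eq:hermite},
\[
(\tPsi_{\bm i},\tPsi_{\bm j})=\frac{(\bm\Psi_{\bm i},\bm\Psi_{\bm j})+\sum_k\sqrt{i_kj_k}\,(\bm\Psi_{\bm i-\e_k},\bm\Psi_{\bm j-\e_k})}{\sqrt{(1+|\bm i|)(1+|\bm j|)}}.
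\]
Each inner-product on the right involves two different columns, so its modulus is at most $M$. Finally, $\theta_{\bm i\bm j}$ is the cosine of the angle between the non-parallel vectors $(1,\sqrt{i_1},\dots,\sqrt{i_d})$ and $(1,\sqrt{j_1},\dots,\sqrt{j_d})$, so it is less than $1$.
\end{proof}

\section{Conclusion}

We proved the comparison theorem of Peng, Hampton and Doostan for gradient-enhanced Hermite PCE, after three corrections that explicit examples require. Its null-space formula holds exactly outside the Alexander--Hirschowitz list. That formula was derived from one rescaling, one exchange argument for pairs of polynomials, and two small calculations by hand.

\begin{thebibliography}{99}

\bibitem{PHD} J.~Peng, J.~Hampton, A.~Doostan, On polynomial chaos expansion via gradient-enhanced $\ell_1$-minimization, arXiv:1506.00343.

\bibitem{AS} B.~Adcock, Y.~Sui, Compressive Hermite interpolation: sparse, high-dimensional approximation from gradient-augmented measurements, arXiv:1712.06645.

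\bibitem{GNZ} L.~Guo, A.~Narayan, T.~Zhou, A gradient enhanced $\ell_1$-minimization for sparse approximation of polynomial chaos expansions, arXiv:1802.08837.

\bibitem{RO} G.~Ryzhakov, I.~Oseledets, Function approximation using gradient information with application to parametric and stochastic differential equations, arXiv:1802.01542.

\bibitem{AH95} J.~Alexander, A.~Hirschowitz, Polynomial interpolation in several variables, J. Algebraic Geom. 4 (1995) 201--222.

\bibitem{Ch1} K.~A. Chandler, A brief proof of a maximal rank theorem for generic double points in projective space, Trans. Amer. Math. Soc. 353 (2001) 1907--1920.

\bibitem{Ch2} K.~A. Chandler, Linear systems of cubics singular at general points of projective space, Compositio Math. 134 (2002) 269--282.

\bibitem{BO} M.~C. Brambilla, G.~Ottaviani, On the Alexander--Hirschowitz theorem, J. Pure Appl. Algebra 212 (2008) 1229--1251.

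\bibitem{HM} H.~T. H\`a, P.~Mantero, The Alexander--Hirschowitz theorem and related problems, arXiv:2101.09762.

\bibitem{Po} E.~Postinghel, A new proof of the Alexander--Hirschowitz interpolation theorem, arXiv:1003.0323.

\bibitem{BC} A.~Taveira Blomenhofer, A.~Casarotti, Nondefectivity of invariant secant varieties, arXiv:2312.12335.

\bibitem{AH92} J.~Alexander, A.~Hirschowitz, Un lemme d'Horace diff\'erentiel: application aux singularit\'es hyperquartiques de $\mathbf P^5$, J. Algebraic Geom. 1 (1992) 411--426.

\bibitem{AH00} J.~Alexander, A.~Hirschowitz, An asymptotic vanishing theorem for generic unions of multiple points, Invent. Math. 140 (2000) 303--325.

\bibitem{Dr} J.~Draisma, A tropical approach to secant dimensions, arXiv:math/0605345.

\bibitem{LMR} A.~Laface, A.~Massarenti, R.~Rischter, On secant defectiveness and identifiability of Segre--Veronese varieties, arXiv:2006.02395.

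\bibitem{Sz} G.~Szeg\H{o}, Orthogonal Polynomials, American Mathematical Society, 1939.

\end{thebibliography}
\end{document}
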